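# On Rates of Convergence and Converse Lyapunov Theorems for Polyhedral Convex Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that every polyhedral convex process has a finite Lyapunov spectrum: from almost every feasible state, the best achievable exponential rate is one of finitely many explicit numbers. Moreover, every state in the relative interior of the stabilizable set is exponentially stabilizable. This yields a converse Lyapunov theorem and an exact Lyapunov duality, with no condition on the domain. Examples show that the results extend neither to the boundary nor to nonpolyhedral processes.

## I. Introduction

Consider a linear system whose states and inputs must satisfy finitely many homogeneous linear inequalities. After elimination of the inputs it becomes a difference inclusion
$$x_{k+1}\in H(x_k),\qquad H(x)=\{y\in\mathbb R^n\mid Ax+By\ge 0\},\tag{1}$$
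and $H$ is called a polyhedral convex process [1]. Systems with nonnegative inputs or states have this form. So does the local model of any polyhedrally constrained linear system at an equilibrium where constraints are active, a common situation in predictive control [2].

Three facts underlie the stabilization of unconstrained linear systems. Only finitely many optimal rates of convergence occur. A state that can be steered to zero can be steered there exponentially fast. Finally, stabilizability is always certified by a Lyapunov function. We ask how much of this survives in (1).

For strict processes, meaning that $H(x)$ is never empty, stabilizability is characterized in [3], [4], and Lyapunov functions and their duality are treated by Goebel [5]. Strictness rules out state constraints. To admit them, Eising and Camlibel [6] defined Lyapunov functions relative to the set of feasible states. Under a condition on the domain, they turn a given weak Lyapunov function into a strong one for the dual process. Whether a stabilizable process has a weak Lyapunov function is not settled there. In [7, Theorem 4.4] they prove that stabilizability and exponential stabilizability coincide, again under a domain condition. General converse theorems such as [8] do not close this gap, because they assume uniform convergence.

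We prove the following for arbitrary $A$ and $B$.

1. There is a finite chain of closed convex cones, ending in the closure of the feasible set, such that the optimal rate is constant on the relative interior of each cone minus its predecessor. The rates are moduli of zeros of subpencils of $A+zB$, or zero. Asymptotic and exponential stabilizability coincide on the relative interior of the stabilizable set (Theorem 10).
2. Almost every feasible state is stabilizable if and only if $H$ has a convex Lyapunov function that is finite on the relative interior of the feasible set. This holds if and only if the dual process has a strong Lyapunov function relative to the polar of that set (Theorem 15).
3. The boundary cannot be included. There is a stabilizable system (1) in $\mathbb R^3$ whose states converge arbitrarily slowly, so that it has no weak Lyapunov function in the sense of [6] (Theorem 13).

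The first two results rest on an approximation theorem: every convergent trajectory is a uniform limit of exponentially convergent ones (Theorem 9).

The closest work in technique concerns program termination [9], [10]. Karimov, Ouaknine and Worrell [9] show that a linear constraint loop with an infinite run has an exponential-polynomial run. They separate tight from slack inequalities at a given rate and use multipliers on intervals of rates, as we do. Their theorem produces one run from some initial state, whereas we must approximate a prescribed trajectory while improving its rate. The relevance of the zeros of constrained outputs to stabilization is known from [11].

Sections II and III prepare the tools. Section IV determines the rates of convergence. Section V contains the counterexample and the definition it suggests, Section VI proves the converse and duality theorem, and Section VII concludes.

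## II. Polyhedral convex processes

Sequences are indexed by $k\ge0$, inequalities are entrywise, and a *null* sequence is one that tends to zero. The shift is $(\sigma x)_k=x_{k+1}$, and $\Delta=1-\sigma$. We write $\operatorname{cl}$ and $\operatorname{ri}$ for closure and relative interior. Convex sets with the same closure have the same relative interior [1, Theorem 6.3].

Let $H$ be given by (1), with $A,B\in\mathbb R^{m\times n}$, and put $M(z)=A+zB$. A sequence $x$ is a trajectory exactly when its *slack* $s=M(\sigma)x$ is nonnegative. The feasible set $\mathcal F(H)$ consists of the initial states of trajectories.

For $0<\rho<\infty$, let $\mathfrak B_\rho$ be the set of trajectories with $\rho^{-k}x_k\to0$, equipped with the norm $\|x\|_\rho=\sup_k\rho^{-k}|x_k|$. Their initial states form a convex cone $\mathcal S_\rho(H)$. The stabilizable set is $\mathcal S(H)=\mathcal S_1(H)$. As in [6], $H$ is *stabilizable* if $\mathcal F(H)\subseteq\mathcal S(H)$. The *optimal rate* of a state is
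$$\operatorname{rate}(\xi)=\inf\{\rho>0\mid \xi\in\mathcal S_\rho(H)\}.$$

For a set $J$ of row indices, $M_J$ consists of those rows of $M$. A *zero* of $M_J$ is a complex number at which its rank is less than its rank $r$ over $\mathbb R(z)$. We use the Smith form
$$M_J=U_1\begin{bmatrix}\operatorname{diag}(d_1,\dots,d_r)&0\\0&0\end{bmatrix}U_2.\tag{2}$$
Here $U_1,U_2$ are polynomial matrices with polynomial inverses, and the roots of the $d_l$ are the zeros of $M_J$.

**Definition 1.** For $\lambda>0$, let $J(\lambda)$ be the set of indices $j$ such that $M(\lambda)v\ge0$ implies $M_j(\lambda)v=0$. We call $\lambda$ a *critical value* if $M_{J(\lambda)}$ has a zero of modulus $\lambda$.

Thus $J(\lambda)$ lists the constraints that are active on every $v$ with $\lambda v\in H(v)$. For an unconstrained linear system, the critical values are the nonzero moduli of the uncontrollable eigenvalues. There are finitely many sets $J$, so there are always finitely many critical values. We denote them by $\lambda_1<\dots<\lambda_N$, and set $\lambda_0=0$ and $\lambda_{N+1}=\infty$.

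**Definition 2.** A *splitting* on an interval $\Lambda\subseteq(0,\infty)$ consists of a partition $I\cup J$ of the rows, a polynomial column $v$ and a polynomial row $a=(a_j)_{j\in J}$ such that
$$M_Jv=0,\qquad aM_J=0,\qquad M_I(\lambda)v(\lambda)>0,\quad a(\lambda)>0\quad\forall\lambda\in\Lambda,$$
and no zero of $M_J$ has its modulus in $\Lambda$. Either of $I$ and $J$ may be empty.

Tucker's theorem [12] states that for any matrix $T$ there are a column $v$ and a row $a\ge0$ with $Tv\ge0$, $aT=0$ and $a^\top+Tv>0$. Since $aTv=0$, the supports of $a$ and $Tv$ are complementary. This theorem and linear programming duality hold over every ordered field.

Following [13], we apply them to rational functions. For $0<\rho\le\infty$, let $\mathbb F_\rho$ be the field $\mathbb R(z)$, ordered by the eventual sign of $f(\lambda)$ as $\lambda\uparrow\rho$.

**Lemma 3.** *Every $\rho\in(0,\infty]$ is the right endpoint of an open interval with a splitting. Every noncritical $\rho\in(0,\infty)$ lies in an open interval with a splitting.*

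**Proof.** For the first claim, apply Tucker's theorem to $M$ over $\mathbb F_\rho$, and multiply $v$ and $a$ by the square of a common denominator. All requirements hold on $(\gamma,\rho)$ for $\gamma$ close enough to $\rho$.

For the second, apply it to the real matrix $M(\rho)$. The support of the resulting row is $J=J(\rho)$. As $\rho$ is not a zero of $M_J$, (2) shows that each vector in the right or left kernel of $M_J(\rho)$ is the value at $\rho$ of a polynomial vector in the same kernel of $M_J$. Extend both vectors in this way. The remaining requirements hold at $\rho$, and hence near $\rho$. ∎

## III. Nonnegative sequences

We identify a sequence $\mu$ with the power series $\mu(z)=\sum_k\mu_kz^k$. The first lemma is a variant of Pringsheim's theorem.

**Lemma 4.** *Let finitely many power series $\mu^i$ have nonnegative coefficients, and suppose that their smallest radius of convergence is $R\in(0,\infty)$. If $h_i$ are real polynomials with $h_i(R)>0$, then $\pi=\sum_ih_i\mu^i$ has radius of convergence $R$.*

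**Proof.** Suppose that $\pi$ has a larger radius. Put $m_k=\sum_i\mu^i_k$, and let $D\ge1$ bound the degrees of the $h_i$.

Delete the terms of degree less than $T$ from each $\mu^i$, and form the sum defining $\pi$ again. The result vanishes in degrees below $T$ and agrees with $\pi$ from degree $T+D$ on. Its other $D$ coefficients are $O(m_T+\dots+m_{T+D-1})$. Evaluating it at $\lambda<R$ close to $R$ gives
$$\sum_{k\ge T}m_k\lambda^k\le C\sum_{k=T}^{T+D-1}m_kR^k+C\theta^T,$$
where $C>1$ and $\theta\in(0,1)$ do not depend on $T$ or $\lambda$.

Letting $\lambda\uparrow R$, we find that $\tau_T=\sum_{k\ge T}m_kR^k$ is finite and satisfies $\tau_{T+D}\le(1-1/C)\tau_T+\theta^T$. Hence $m_kR^k$ decays geometrically, contrary to the definition of $R$. ∎

The next lemma handles coefficients that vanish at the end of an interval. We write $t_+=\max(t,0)$.

**Lemma 5.** *Let $s^j$ be finitely many nonnegative null sequences, $y$ a null sequence, $g_j$ polynomials with $g_j(1)>0$, and $f_j,E\ge0$ integers. Suppose that*
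$$\sum_jg_j(\sigma)\Delta^{f_j}s^j=\Delta^Ey.$$
*Then $s^j=\Delta^{(E-f_j)_+}t^j$ for nonnegative null sequences $t^j$ satisfying $\sum_jg_j(\sigma)\Delta^{(f_j-E)_+}t^j=y$. Moreover, $\sum_kk^{E-f_j-1}s^j_k<\infty$ whenever $f_j<E$.*

**Proof.** Let $E\ge1$. Since $1-z$ divides $g_j(z)-g_j(1)$, the sequence $\sum_{f_j=0}g_j(1)s^j$ equals $\Delta$ applied to a null sequence. Its partial sums are therefore bounded, so each $s^j$ with $f_j=0$ is summable. Such an $s^j$ equals $\Delta$ applied to its sequence of tail sums, which is nonnegative and null.

As $\Delta$ is injective on null sequences, we may now cancel one factor $\Delta$ from the equation. This replaces each $s^j$ with $f_j=0$ by its tail sums, and lowers $E$ and all positive $f_j$ by one. After $E$ such steps we obtain the $t^j$. For $e\ge1$, the $e$-fold tail sum of $s^j$ at time $0$ is $\sum_k\binom{k+e-1}{e-1}s^j_k$, which gives the last claim. ∎

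We can now attach an order to each constraint. It controls the decay of the slack, and later the growth of the multiplier.

**Lemma 6.** *Consider a splitting on an interval with right endpoint $1$. For each $i\in I$ there are an integer $e_i\ge0$ and a polynomial column $v^i$ such that:*

*(a) $M_Jv^i=0$, $M_Iv^i\ge0$ in $\mathbb F_1$, and $M_iv^i$ vanishes at $1$ to order exactly $e_i$;*

*(b) the slack of every null trajectory satisfies $\sum_{k=L}^{4L}s^i_k=o(L^{1-e_i})$.*

**Proof.** Over $\mathbb F_1$, maximize $M_iw$ subject to $Mw\ge0$ and $-1\le w_l\le1$ for all $l$. The maximum $\omega$ is positive, because a small positive multiple of $v$ is admissible. A maximizer $w$ has no pole at $1$, so $\omega$ vanishes there to some order $e_i\ge0$.

Let $v^i$ be $w$ times the square of its least common denominator. Then $Mv^i\ge0$, and $aM_Jv^i=0$ forces $M_Jv^i=0$. This proves (a).

By duality there is a row $c\ge0$ with $c_i\ge1$ and $\sum_l|(cM)_l|=\omega$. Multiply $c$ by the square of a common denominator, and let $f$ be the order of vanishing of this square at $1$. We obtain a polynomial row $\tilde c$ with the following properties. Its nonzero entries are of the form $(1-z)^{f_j}g_j$ with $g_j(1)>0$, we have $f_i\le f$, and $\tilde cM$ is divisible by $(1-z)^{f+e_i}$.

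Along a null trajectory, $\tilde c(\sigma)s=\Delta^{f+e_i}y$ for a null sequence $y$. If $e_i\ge1$, Lemma 5 gives $\sum_kk^{e_i-1}s^i_k<\infty$, which implies (b). If $e_i=0$, then (b) holds because $s^i$ is null. ∎

The last lemma will remove a boundary term at infinity. Let $\mathcal T_\nu=\{4^\nu,\dots,2\cdot4^\nu-1\}$.

**Lemma 7.** *Let $q_k,\xi_k\in\mathbb R^d$, with $\xi$ bounded and $|q_k|=O(k^E)$ for some $E\ge0$. Put $n_\nu(q)=4^{-\nu}\sum_{l\in\mathcal T_\nu}|\langle q,\xi_l\rangle|$. If*
$$\max_{k\in\mathcal T_\nu}\ \sup_{\nu'>\nu}n_{\nu'}(q_k)\to0\quad\text{as }\nu\to\infty,\tag{3}$$
*then $\liminf_k|\langle q_k,\xi_k\rangle|=0$.*

**Proof.** Consider the norms
$$\|q\|_{(\nu)}=\max\Big\{\sup_{\nu'\ge\nu}n_{\nu'}(q),\ 4^{-\nu(E+1)}|q|\Big\}.$$
Their unit balls increase with $\nu$. Let $\delta_\nu>0$ be the largest determinant of $d$ vectors in the $\nu$-th ball. Hadamard's inequality gives $\delta_\nu\le4^{\nu d(E+1)}$.

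Suppose that $|\langle q_k,\xi_k\rangle|\ge\eta>0$ for all large $k$. For large $\nu$, choose $y_1,\dots,y_d$ attaining $\delta_\nu$. Since $n_\nu(y_j)\le1$, some $k\in\mathcal T_\nu$ satisfies $\sum_j|\langle y_j,\xi_k\rangle|\le d$. In the expansion $q_k=\sum_jc_jy_j$, some coefficient therefore has $|c_j|\ge\eta/d$. Replacing this $y_j$ by $q_k/\|q_k\|_{(\nu+1)}$ shows that
$$\frac{\delta_{\nu+1}}{\delta_\nu}\ge\frac{\eta}{d\,\|q_k\|_{(\nu+1)}}.$$
By (3) and the bound on $|q_k|$, the right-hand side tends to infinity with $\nu$. This contradicts the exponential bound on $\delta_\nu$. ∎

## IV. Rates of convergence

We first show that trajectories can be accelerated across an interval with a splitting. Its right endpoint is allowed to be critical. This case is what separates asymptotic from exponential convergence.

**Lemma 8.** *Let $0<\gamma<\rho<\infty$. If there is a splitting on $[\gamma,\rho)$, then $\mathfrak B_\gamma$ is dense in $\mathfrak B_\rho$.*

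**Proof.** Replacing $M(z)$ by $M(\rho z)$ and $x_k$ by $\rho^{-k}x_k$, we may assume that $\rho=1$. The splitting remains valid when $\gamma$ is decreased slightly. It is therefore enough to approximate a null trajectory $x$ uniformly by trajectories that are $O(\gamma^k)$. Let $s$ be the slack of $x$, and fix $\gamma'\in(0,\gamma)$ such that the splitting is valid on $[\gamma',1)$.

*Step 1: the slacks in $J$ decay exponentially.* Write $a_j=(1-z)^{f_j}g_j$ with $g_j>0$ on $[\gamma',1]$. We have $\sum_{j\in J}a_j(\sigma)s^j=0$. Lemma 5, with $y=0$ and $E=\max f_j$, gives nonnegative null sequences $t^j$ such that
$$s^j=\Delta^{E-f_j}t^j,\qquad\sum_jg_j(\sigma)t^j=0.$$
If $D$ bounds the degrees of the $g_j$, the second identity says that $\sum_jz^Dg_j(1/z)\,t^j(z)$ is a polynomial. The smallest radius of convergence of the $t^j$ is at least $1$, and by Lemma 4 it does not lie in $[1,1/\gamma']$. Hence $s^j_k=O(\gamma'^k)$ for $j\in J$.

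*Step 2: reduction to free variables.* With (2), put $y=U_2(\sigma)x$, which is null. Step 1 gives $d_l(\sigma)y^l=O(\gamma'^k)$ for $l\le r$. Each root $\zeta$ of $d_l$ has $|\zeta|<\gamma'$ or $|\zeta|\ge1$.

For such $\zeta$, a null solution of $(\sigma-\zeta)w=h$ with $h_k=O(\gamma'^k)$ is itself $O(\gamma'^k)$. For $|\zeta|<\gamma'$ this follows by forward iteration, and for $|\zeta|\ge1$ from $w_k=-\sum_{t\ge0}\zeta^{-t-1}h_{k+t}$. Removing one linear factor at a time gives $y^l_k=O(\gamma'^k)$ for $l\le r$. If $r=n$, we are done.

Otherwise, let $P$ consist of the last $n-r$ columns of $U_2^{-1}$, and let $u$ consist of the last $n-r$ entries of $y$. Then
$$x=\bar x+P(\sigma)u,\qquad\bar x_k=O(\gamma'^k),\qquad M_JP=0.$$
Every polynomial column in the kernel of $M_J$ is $P$ times a polynomial column. In particular $v=P\tilde v$, and $v^i=P\tilde v^i$ for the columns of Lemma 6.

Put $Q=M_IP$ and $b=M_I(\sigma)\bar x$, so that $s^I=b+Q(\sigma)u$. Changing $u$ does not affect the slacks in $J$. It thus suffices to show that $u$ is in the uniform closure of the convex set
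$$\mathcal U=\{u'\mid u'_k=O(\gamma^k),\ b+Q(\sigma)u'\ge0\}.$$
This is clear if $I$ is empty, so assume that it is not. For large $C$, the sequence $u'_k=C\gamma^k\tilde v(\gamma)$ satisfies
$$(b+Q(\sigma)u')_k=b_k+C\gamma^kM_I(\gamma)v(\gamma)\ge\gamma^k\mathbf 1\quad\forall k.\tag{4}$$

*Step 3: multipliers.* Suppose that $u$ is not in the closure of $\mathcal U$. Separation in the space of null sequences gives an absolutely summable sequence of rows $p$ with
$$\sum_kp_ku_k<c:=\inf_{u'\in\mathcal U}\sum_kp_ku'_k.$$
Inequality (4) is Slater's condition in the Banach space of sequences with finite $\|\cdot\|_\gamma$. By the Lagrange multiplier theorem [14, Section 8.3], there is a continuous positive functional $\Phi$ on this space such that
$$\sum_kp_ku'_k-\Phi(b+Q(\sigma)u')\ge c\quad\text{whenever }u'_k=O(\gamma^k).$$
Hence $\sum_kp_ku'_k=\Phi(Q(\sigma)u')$ for all such $u'$, and $\Phi(b)\le-c$.

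On finitely supported sequences, $\Phi$ is represented by rows $\mu_k\ge0$ with $\sum_k\gamma^k|\mu_k|<\infty$. This representation also holds for $b$, since $b_k=o(\gamma^k)$. Testing with finitely supported $u'$, we conclude that
$$\mu(z)Q(z)=p(z),\qquad\sum_k(p_ku_k+\mu_kb_k)<0.\tag{5}$$

*Step 4: growth of the multipliers.* By (5) we have $\mu M_Iv=p\tilde v$, and the right-hand side has radius of convergence at least $1$. By Lemma 4, the smallest radius of convergence of the $\mu^i$ is not in $[\gamma,1)$. It is therefore at least $1$.

Likewise $\mu M_Iv^i=p\tilde v^i$, which stays bounded as $\lambda\uparrow1$. All terms on the left are nonnegative for $\lambda$ near $1$, so Lemma 6(a) gives $\mu^i(\lambda)=O((1-\lambda)^{-e_i})$. Taking $\lambda=1-1/T$ yields
$$\sum_{t<T}\mu^i_t=O(T^{e_i}).\tag{6}$$

*Step 5: the boundary term.* Write $Q(z)=\sum_tQ_tz^t$, let $D\ge1$ now bound its degree, and put $\xi_l=(u_l,\dots,u_{l+D-1})$. Let $q_k$ have the blocks $\sum_{t<k}\mu_tQ_{k+h-t}$ for $h=0,\dots,D-1$. By (6), $q_k$ grows at most polynomially. The identity $\mu Q=p$ gives, for all $k,j\ge0$,
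$$\langle q_k,\xi_{k+j}\rangle=\sum_{t<k}\mu_ts^I_{t+j}-\sum_{t<k}(p_tu_{t+j}+\mu_tb_{t+j}).\tag{7}$$
For $j=0$ the first sum is nonnegative, so (5) implies
$$\liminf_k\langle q_k,\xi_k\rangle>0.\tag{8}$$

Now take $k\in\mathcal T_\nu$ and $l\in\mathcal T_{\nu'}$ with $\nu'>\nu$. Put $j=l-k$ and $L=4^{\nu'}/2$. Then $L\le t+j\le4L$ for $0\le t<k$. The second sum in (7) tends to zero as $j\to\infty$, uniformly in $k$. By (6) and Lemma 6(b), the average of the first sum over $l\in\mathcal T_{\nu'}$ is at most
$$\sum_{i\in I}\Big(\sum_{t<L}\mu^i_t\Big)\frac1{2L}\sum_{t=L}^{4L}s^i_t=\sum_{i\in I}O(L^{e_i})\,o(L^{-e_i})=o(1).$$
Thus (3) holds, and Lemma 7 contradicts (8). ∎

**Theorem 9.** *Let $H$ be a polyhedral convex process.*

*(a) If $0<\gamma<\rho<\infty$ and $[\gamma,\rho)$ contains no critical value, then $\mathfrak B_\gamma$ is dense in $\mathfrak B_\rho$.*

*(b) If $\gamma>\lambda_N$, then $\mathcal F(H)\subseteq\operatorname{cl}\mathcal S_\gamma(H)$.*

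**Proof.** (a) By Lemma 3 and compactness, $[\gamma,\rho)$ can be cut into finitely many intervals $[\gamma_l,\gamma_{l+1})$, each with a splitting. Apply Lemma 8 to each, and note that $\|\cdot\|_\rho\le\|\cdot\|_{\gamma_l}$.

(b) Let $x$ be any trajectory, with slack $s$, and take a splitting on an unbounded interval. The $a_j$ have positive leading coefficients. Put $m_k=\sum_{j\in J}s^j_{k+\deg a_j}$. The identity $\sum_ja_j(\sigma)s^j=0$ gives $m_k\le C(m_{k-1}+\dots+m_{k-D})$ for $k\ge D$, with constants $C$ and $D$. Thus $s^J_k=O(\beta^k)$ for some $\beta$. We take $\beta$ in the interval of the splitting, and larger than $\gamma$ and the moduli of all zeros of $M_J$.

Repeat Steps 2 and 3 above, with $\beta$ and $2\beta$ in place of $\gamma'$ and $\gamma$, and with pointwise in place of uniform convergence. Step 2 now uses only forward iteration, so $x$ need not be null. If $u$ is not in the pointwise closure of $\mathcal U$, we obtain (5) with $p$ finitely supported.

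Lemma 4, applied to $\mu M_Iv=p\tilde v$, shows that $\mu$ is entire. The same identity bounds $\mu(\lambda)$ polynomially as $\lambda\to\infty$. As its coefficients are nonnegative, $\mu$ is a polynomial. But then
$$0\le\sum_k\mu_ks^I_k=\sum_k(p_ku_k+\mu_kb_k)<0,$$
a contradiction. Hence $x_0\in\operatorname{cl}\mathcal S_{3\beta}(H)$, and this set equals $\operatorname{cl}\mathcal S_\gamma(H)$ by (a). ∎

We arrive at the counterpart of the spectral filtration of a linear system.

**Theorem 10.** *For every polyhedral convex process $H$ there are closed convex cones*
$$\mathcal K_0\subseteq\mathcal K_1\subseteq\dots\subseteq\mathcal K_N=\operatorname{cl}\mathcal F(H)$$
*such that $\operatorname{cl}\mathcal S_\rho(H)=\mathcal K_j$ for every finite $\rho$ with $\lambda_j<\rho\le\lambda_{j+1}$. With $\mathcal K_{-1}=\varnothing$, the following hold.*

*(a) If $\xi\in(\operatorname{ri}\mathcal K_j)\setminus\mathcal K_{j-1}$, then $\operatorname{rate}(\xi)=\lambda_j$.*

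*(b) On a relatively open subset of $\mathcal F(H)$ of full measure, the optimal rate is locally constant with values in $\{\lambda_0,\dots,\lambda_N\}$.*

*(c) If $\lambda_j<1\le\lambda_{j+1}$, then every $\xi\in\operatorname{ri}\mathcal S(H)$ has $\operatorname{rate}(\xi)\le\lambda_j<1$.*

**Proof.** The cones exist by Theorem 9. For every $\rho$ slightly larger than $\lambda_j$ we have $\operatorname{ri}\mathcal K_j=\operatorname{ri}\mathcal S_\rho(H)$. Hence the rate is at most $\lambda_j$ on $\operatorname{ri}\mathcal K_j$, which proves (c). For $j\ge1$, a state outside $\mathcal K_{j-1}=\operatorname{cl}\mathcal S_{\lambda_j}(H)$ has rate at least $\lambda_j$. This proves (a).

For (b), remove the boundaries of all $\mathcal K_j$ relative to the linear span of $\mathcal F(H)$. These are closed sets of measure zero in that span, and (a) applies near every remaining point. ∎

Unlike for linear systems, many rates can occur on open sets, and their number is not bounded by the dimension.

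**Example 11.** Fix any $0<\lambda_1<\dots<\lambda_N$. Consider the sequences $w\ge0$ with $(\sigma-\lambda_j)^2w\ge0$ for $j=1,\dots,N$. With $x_k=(w_k,w_{k+1})$, this is a planar system (1) whose critical values are the $\lambda_j$.

Every sequence $w_k=t^k$ with $t>0$ is admissible, so $(1,t)$ is interior to $\mathcal K_j$ when $0<t<\lambda_{j+1}$. If $j\ge1$ and $t>\lambda_j$, every trajectory from $(1,t)$ satisfies $w_{k+1}-\lambda_jw_k\ge\lambda_j^k(t-\lambda_j)$. Hence $\operatorname{rate}(1,t)=\lambda_j$ for $\lambda_j<t<\lambda_{j+1}$.

Since the approximation in Theorem 9 is uniform, it also applies to constraints that are not conic.

**Corollary 12.** *Consider $x_{k+1}=\hat Ax_k+\hat Bu_k$ with $(x_k,u_k)\in\mathcal P$, where $\mathcal P$ is any polyhedron containing the origin. Let $\mathcal X$ be the set of initial states of admissible null sequences $(x,u)$. There is $\gamma<1$ such that every state in $\operatorname{ri}\mathcal X$ has an admissible sequence with $(x_k,u_k)=o(\gamma^k)$. In particular, the optimal infinite-horizon quadratic cost is finite on $\operatorname{ri}\mathcal X$.*

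**Proof.** Define $H$ on pairs $w=(x,u)$ by the dynamics and those inequalities of $\mathcal P$ that are active at the origin. Choose $\gamma\in(0,1)$ with no critical value in $[\gamma,1)$.

If $w$ is admissible and null, and $0<\varepsilon<1$, then $(1-\varepsilon)w$ satisfies the other inequalities with a uniform margin. By Theorem 9 it is a uniform limit of admissible sequences that are $o(\gamma^k)$. The initial states of such sequences thus form a dense convex subset of $\mathcal X$, which contains $\operatorname{ri}\mathcal X$. ∎

Constrained linear quadratic regulation is usually studied with the origin in the interior of $\mathcal P$ [15]. Active input constraints are considered in [16]. Corollary 12 allows any combination of active state and input constraints.

## V. Lyapunov functions

Let $\mathcal V$ be the set of closed convex functions $V:\mathbb R^n\to[0,\infty]$ with $V(0)=0$ and $V(tx)=t^2V(x)$ for $t>0$. The convex conjugate $V\mapsto V^\star$ is an involution of $\mathcal V$.

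According to [6, Definition 8], $V\in\mathcal V$ is a *weak Lyapunov function* if, for some $\alpha,\beta>0$ and $\theta\in(0,1)$, each $x\in\mathcal F(H)$ satisfies $\alpha|x|^2\le V(x)\le\beta|x|^2$ and has a successor $y\in H(x)\cap\mathcal F(H)$ with $V(y)\le\theta V(x)$. It is a *strong* one if this decrease holds for all such successors.

Stabilizability does not guarantee a weak Lyapunov function. Our construction uses the observation of Nishimura and Yano [17] that the optimal policy of a discounted linear program can be a tent map.

**Theorem 13.** *There is a stabilizable polyhedral convex process on $\mathbb R^3$ with the following property. For every null sequence $(\varepsilon_k)$ there is a feasible state with exactly one trajectory, and this trajectory satisfies $|x_k|\ge\varepsilon_k$ for all large $k$.*

**Proof.** Let $\mathcal C=\{(a,b)\mid 0\le b\le a\}$. We let $(a',b',c')\in H(a,b,c)$ if $(a,b)\in\mathcal C$, $c\ge0$, and for some $u\ge\max(0,2b-a)$,
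$$a'\le a-\tfrac12u,\qquad b'=2(b-u),\qquad c'\le16(c-u).\tag{9}$$
The graph of $H$ is a projection of a polyhedral cone, so it is polyhedral. For $w=(a,b)\in\mathcal C$ define
$$\bar u(w)=\max(0,2b-a),\qquad f(w)=\big(a-\tfrac12\bar u(w),\,2b-2\bar u(w)\big),\qquad\varphi(w)=\sum_{k\ge0}16^{-k}\bar u(f^k(w)).$$
The map $f$ preserves $\mathcal C$. In the maximum norm, $\bar u$ and $f$ have Lipschitz constants $3$ and $4$, so $\varphi$ has Lipschitz constant $4$.

*The feasible set.* Put $e=c-\varphi(w)$. If $e\ge0$, then $(f(w),\varphi(f(w)))$ is a successor of $(w,c)$. Repeating this step shows that $(w,c)$ is feasible.

Conversely, consider any step of a trajectory. Write $u=\bar u(w)+\eta$ and $w''=(a-u/2,b')\in\mathcal C$. Then $w''=f(w)-\eta(\tfrac12,2)$, and (9) gives
$$e'\le16e-16\eta+\varphi(f(w))-\varphi(w')\le16e-8\eta+\varphi(w'')-\varphi(w').\tag{10}$$
Along a trajectory $e$ is bounded below, since $a$ does not increase and $c\ge0$.

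First consider the smaller process in which $a'=a-u/2$. There $w'=w''$, so $e'\le16e$, which forces $e\ge0$. Its feasible set is therefore the epigraph of $\varphi$, and so $\varphi$ is convex.

For $b>0$, the convex function $\varphi(\cdot,b)$ is positive, because $f$ doubles $b$ as long as $\bar u=0$. Also $\varphi(2^jb,b)=8^{-j}b\to0$. Hence $\varphi(\cdot,b)$ is strictly decreasing, while $\varphi(\cdot,0)=0$.

Returning to $H$, we get $\varphi(w'')\le\varphi(w')$ in (10). So $\mathcal F(H)$ is the epigraph of $\varphi$ as well. Moreover, $e=0$ forces $\eta=0$ and $e'=0$, and also $w'=f(w)$ if the second entry of $f(w)$ is positive.

*Stabilizability.* From a feasible state, follow $w_{k+1}=f(w_k)$ and $c_{k+1}=\varphi(w_{k+1})$. If some $b_k=0$, the origin is a successor. Otherwise $u_k=\bar u(w_k)$ is positive infinitely often, and at those times $u_{k+1}\ge a_k-\frac32u_k$. Since $a_k$ is nonincreasing and nonnegative, $u_k=2(a_k-a_{k+1})\to0$. Hence $a_k\to0$, and the trajectory is null.

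*Slow convergence.* Under $f$, the ratio $t=b/a$ is mapped to $2t$ on $[0,\frac12]$ and to $4(1-t)/(3-2t)$ on $[\frac12,1]$. On the first interval $a$ is unchanged, and on the second it is at most halved. Both intervals are mapped continuously onto $[0,1]$.

By compactness, for every infinite $Z\subseteq\mathbb N$ there is $t_0$ with $t_k\ge\frac12$ for $k\in Z$ and $t_k\le\frac12$ otherwise. No $t_k$ is zero, because $0$ is a fixed point. The state $(1,t_0,\varphi(1,t_0))$ thus has exactly one trajectory, and
$$|x_k|\ge a_k\ge2^{-|Z\cap[0,k)|}.$$
It remains to choose $Z=\{z_1<z_2<\cdots\}$ with $\varepsilon_k\le2^{-j}$ for all $k>z_j$. ∎

This process is not exponentially stabilizable, so the domain condition in [7, Theorem 4.4] cannot simply be deleted.

Giving up convexity or homogeneity does not restore a Lyapunov function either. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$, and choose a positive null sequence with $\sum_k\psi(\varepsilon_k)=\infty$. Theorem 13 then shows that there is no function $V:\mathcal F(H)\to[0,\infty)$ for which every feasible $x$ has a feasible successor $y$ with $V(y)\le V(x)-\psi(|x|)$.

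We therefore allow the value $\infty$ on the relative boundary.

**Definition 14.** A function $V\in\mathcal V$ is an *interior Lyapunov function* for $H$ with factor $\theta\in(0,1)$ if it is finite on $\operatorname{ri}\mathcal F(H)$, satisfies $V\ge\alpha|\cdot|^2$ for some $\alpha>0$, and
$$\forall x\in\operatorname{dom}V\quad\exists y\in H(x):\quad V(y)\le\theta V(x).$$

For such a function, $\operatorname{ri}\mathcal F(H)\subseteq\operatorname{dom}V\subseteq\mathcal S(H)$. Convexity makes $V$ continuous on $\operatorname{ri}\mathcal F(H)$. The upper bound required in [6] thus holds on every closed cone contained in $\operatorname{ri}\mathcal F(H)\cup\{0\}$. For strict processes the two definitions agree.

## VI. Converse and duality theorem

The dual process is defined by $p\in H^+(q)$ if $\langle p,x\rangle\le\langle q,y\rangle$ whenever $y\in H(x)$. We write $\mathcal C^-$ for the negative polar of a cone $\mathcal C$. Let $\lambda(H)$ be the smallest $\lambda_j$ with $\mathcal K_j=\operatorname{cl}\mathcal F(H)$.

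**Theorem 15.** *For a polyhedral convex process $H$, the following are equivalent.*

*(i) $\mathcal F(H)\subseteq\operatorname{cl}\mathcal S(H)$, that is, almost every feasible state is stabilizable.*

*(ii) $\lambda(H)<1$.*

*(iii) $H$ has an interior Lyapunov function.*

*(iv) There are $\theta\in(0,1)$ and a finite-valued $W\in\mathcal V$, vanishing exactly on $\mathcal F(H)^-$, such that $W(p)\le\theta W(q)$ whenever $p\in H^+(q)$.*

*For each $\theta$, conjugation is a bijection between the functions in (iii) and those in (iv). When they exist, the infimum of the possible factors is $\lambda(H)^2$.*

**Proof.** Statements (i) and (ii) are equivalent by Theorem 10.

Assume (ii) and let $\lambda(H)<\gamma<1$. We use the standard value function
$$V(\xi)=\inf\Big\{\sum_k\gamma^{-2k}|x_k|^2\ \Big|\ x\text{ a trajectory},\ x_0=\xi\Big\}.$$
The trajectories whose cost is at most a given number form a compact set for pointwise convergence. Hence $V$ is closed, and finite infima are attained. It is convex and homogeneous of degree $2$, and $V(\xi)\ge|\xi|^2$. By Theorem 10 the rate is at most $\lambda(H)$ on $\operatorname{ri}\mathcal F(H)$, so $V$ is finite there. A minimizing trajectory satisfies $V(x_0)=|x_0|^2+\gamma^{-2}V(x_1)$. This proves (iii) with $\theta=\gamma^2$.

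Conversely, (iii) gives trajectories with $\alpha|x_k|^2\le\theta^kV(x_0)$ from all of $\operatorname{ri}\mathcal F(H)$. Hence $\lambda(H)^2\le\theta$. This proves (ii) and the claim about the infimum.

For the duality, note that $V^\star(q)=0$ if and only if $t\langle q,x\rangle\le t^2V(x)$ for all $t>0$ and all $x$. Therefore
$$\{q\mid V^\star(q)=0\}=(\operatorname{dom}V)^-\qquad\forall V\in\mathcal V.\tag{11}$$

Let $V$ be as in (iii), and put $W=V^\star$. Then $W\le|\cdot|^2/(4\alpha)$, and $W$ vanishes exactly on $\mathcal F(H)^-$ by (11). The decrease follows from the computation in [5], [6]. Given $p\in H^+(q)$ and $x\in\operatorname{dom}V$, choose $y$ as in Definition 14. Then
$$\langle p,x\rangle-V(x)\le\langle q,y\rangle-\theta^{-1}V(y)\le\theta^{-1}W(\theta q)=\theta W(q).$$
Taking the supremum over $x$ gives (iv).

Finally, let $W$ be as in (iv), and put $V=W^\star$. As $W$ is continuous, $W\le\beta|\cdot|^2$ for some $\beta>0$, and so $V\ge|\cdot|^2/(4\beta)$. By (11), $\operatorname{cl}\operatorname{dom}V=\operatorname{cl}\mathcal F(H)$. Thus $V$ is finite on $\operatorname{ri}\mathcal F(H)$. Also $H(x)\ne\varnothing$ for $x\in\operatorname{dom}V$, because the domain of $H$ is closed.

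Fix such an $x$. Since $W$ is finite everywhere, Fenchel's duality theorem [1, Theorem 31.1] gives
$$\min_{y\in H(x)}V(y)=\sup_q\Big\{\inf_{y\in H(x)}\langle q,y\rangle-W(q)\Big\}.$$
By linear programming duality, the inner infimum is either $-\infty$ or equal to $-\mu Ax$ for a row $\mu\ge0$ with $\mu B=q^\top$. In the latter case $p=-(\mu A)^\top$ belongs to $H^+(q)$, so $W(q)\ge\theta^{-1}W(p)$. Consequently
$$\min_{y\in H(x)}V(y)\le\sup_p\{\langle p,x\rangle-\theta^{-1}W(p)\}=\theta V(x),$$
which proves (iii). ∎

In particular, (iii) and (iv) hold for every stabilizable polyhedral process, and for every polyhedral process with no critical value in $[1,\infty)$.

Suppose in addition that $\mathcal F(H)^-\cap\operatorname{cl}\mathcal F(H^+)=\{0\}$, which is the condition used in [6, Theorem 11]. By compactness, $W$ is then bounded below by a positive multiple of $|\cdot|^2$ on $\mathcal F(H^+)$. It is therefore a strong Lyapunov function for $H^+$ in the sense of [6], even if $H$ has no weak one.

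Our last example shows that a single nonpolyhedral constraint can invalidate Theorems 10 and 15.

**Example 16.** Consider the sequences $w\ge0$ with $w_{k+1}\le g(w_k,w_{k+2})$, where $g$ is the geometric or the harmonic mean. Both means are concave, continuous and homogeneous, and vanish when an argument does. With $x_k=(w_k,w_{k+1})$, we obtain closed convex processes on $\mathbb R^2$. If $w_1>0$, then all $w_k$ are positive.

For the geometric mean, the constraint says that $w_{k+1}/w_k$ is nondecreasing. Hence $\operatorname{rate}(1,t)=t$ for all $t>0$, and the rate is nowhere locally constant.

For the harmonic mean, it says that $1/w_k$ is concave. A positive concave sequence is nondecreasing and grows at most linearly. Thus $\mathcal F(H)=\{(a,b)\mid0\le b\le a\}$. Every interior state is stabilizable, by taking $1/w_k$ affine, but none has a trajectory that decays faster than $1/k$. So (i) holds in Theorem 15, while (iii) fails.

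## VII. Conclusions

Away from the boundaries of finitely many convex cones, a linear system with linear inequality constraints retains the basic stabilization properties of an unconstrained one. It has finitely many optimal rates, and asymptotic stabilizability is exponential. Stabilizability of almost all feasible states is equivalent to the existence of a convex Lyapunov function, for the process or for its dual. No domain condition is needed, while both polyhedrality and the exclusion of the boundary are necessary.

Not every critical value occurs as a rate: the process $H(x)=[0,x]$ on $x\ge0$ has critical value $1$, although all its optimal rates are zero. We have not addressed how to decide which critical values occur, nor the continuous-time case.
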